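# Asynchrony Changes the Exponent of the Condition Number Under the Regularity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous block coordinate descent converges linearly on smooth functions that satisfy the Regularity Condition RC$(\alpha,\beta)$. The known proof passes through the Polyak-Łojasiewicz inequality and squares the condition number. We determine when this loss is real. Suppose the gradient is $L$-Lipschitz, $\alpha\ge L$, and $\kappa=\beta L$ exceeds an absolute constant. Take $n\ge5$ processors, an asynchrony bound $B\ge2$, and the best constant stepsize. The worst-case asymptotic time per digit of accuracy is $\Theta(\kappa)$ under synchrony, $\Theta(\sqrt nB\kappa^{3/2})$ when only communications are delayed, and $\Theta(\sqrt nB^2\kappa^2)$ when update times can also be irregular. We obtain matching bounds for $\alpha<L$ as well. The hard examples use periodic schedules and $O(\log\kappa)$ variables per processor.

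## I. Introduction

Asynchronous algorithms let processors compute at their own pace with outdated information. Under bounded delays they retain linear convergence on many problems [2], [3]. The price is usually a factor depending on the number of processors and the delay bound, with the dependence on conditioning inherited from gradient descent. This paper exhibits a standard function class on which that dependence changes.

Yazdani and Hale [1] proved linear convergence of asynchronous block coordinate descent (BCD) under the Polyak-Łojasiewicz (PL) inequality. They then treated the Regularity Condition (RC) of [4] by showing that an RC$(\alpha,\beta)$ function with $L$-Lipschitz gradient is PL with constant $1/(\beta^2L)$; see also [5]. For a small stepsize $\gamma$, their Theorem 2 gives a contraction by $1-\gamma/(\beta^2L)$ every $B$ time steps. The resulting complexity is at least quadratic in $\beta L$. We ask how much of this is due to the reduction and how much to asynchrony.

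Earlier results leave the question open. Stepsizes of order $1/(L\sqrt nB)$ are known to be safe [6], and local stepsize rules appear in [7]. For smooth functions under the closely related restricted secant inequality, the gradient descent bound in [8] is quadratic in the condition number, and linear if star-convexity is added. The quadratic lower bound in [9] imposes no Lipschitz bound on the gradient, while the lower bound in [10] concerns the larger PL class. The lower bounds for delayed, asynchronous and cyclic methods in [11]–[13] use convex objectives, for which the reduction from RC to PL loses only a constant factor.

***Contributions:*** For constant stepsizes and sufficiently large condition number $\kappa$, we prove the following.

- When $\alpha\ge L$, the rate in [1, Theorem 2] is optimal up to an absolute constant. This holds already for two processors, $B=2$, and no communication delay, although synchronous gradient descent is faster by a factor of order $\kappa$.
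- When $n\ge5$ and only communications are delayed, we find the worst-case rate up to absolute constants. The best stepsize is smaller than the largest safe one by a factor of order $\sqrt\kappa$. For $\alpha\ge L$ it gives complexity $\Theta(\sqrt nB\kappa^{3/2})$.
- For $\alpha\ge L$, three processors taking turns have complexity $\Theta(\kappa^{3/2})$, whereas a random order gives $O(\kappa)$ in mean square.

The examples rest on an interpolation lemma that preserves both smoothness and RC. It adapts Lasry–Lions regularization [14] and the smooth interpolation inequalities of [15]. We apply it along a long spiral on which the gradient is small, following ideas from Whitney's example [16] and Assouad's embedding [17].

Section II states the problem and Section III gives the matching bounds. Section IV treats round-robin updates, and Section V concludes. The main proofs are in the Appendix.

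## II. Background and Asynchronous Algorithm

We write $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.

### A. Optimization Problem

A team of $n$ processors minimizes $f:\mathbb R^m\to\mathbb R$. After a translation, the minimizer is $0$ and $f(0)=0$.

**Definition 1** *(Smooth RC functions).* The class $\mathcal F=\mathcal F(\alpha,\beta,L)$ consists of all such $f$, in any finite dimension, that have $L$-Lipschitz gradient and satisfy
$$\langle\nabla f(x),x\rangle\ge\tfrac1\alpha\|\nabla f(x)\|^2+\tfrac1\beta\|x\|^2\quad\text{for all }x.$$
We set $M=\min\{\alpha,L\}$, $\kappa=\beta M$, and $\lambda=2/\beta$. $\triangle$

The Cauchy–Schwarz inequality and integration along rays give
$$\frac{\|x\|}\beta\le\|\nabla f(x)\|\le M\|x\|,\qquad \frac{\|x\|^2}{2\beta}\le f(x)\le\frac M2\|x\|^2.\tag{1}$$
If $\kappa\ge4$, the quadratics $\frac\lambda2\|x\|^2$ and $\frac M4\|x\|^2$ belong to $\mathcal F$.

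### B. Asynchronous Parallel Block Coordinate Descent

Processor $i$ owns block $x_i$ of $x=(x_1,\dots,x_n)$ and updates it at the times in $T^i\subseteq\mathbb N$. Its local copy $x^i(t)$ has blocks $x_j(\tau^i_j(t))$, where $\tau^i_i(t)=t$. All copies start from $x(0)$. The algorithm of [1] is
$$x(t+1)=x(t)+\gamma s(t),\qquad s_i(t)=\begin{cases}-\nabla_if(x^i(t))&t\in T^i,\\0&\text{otherwise.}\end{cases}\tag{2}$$

**Assumption 1.** Every $B$ consecutive times include an element of each $T^i$, and $\max\{0,t-B+1\}\le\tau^i_j(t)\le t$.

We compare three classes of schedules:

- *all*: every schedule satisfying Assumption 1;
- *del*: those with $T^i=\mathbb N$ for all $i$, so that only communications are delayed;
- *sync*: the schedule with $T^i=\mathbb N$ and no delays, which is gradient descent.

**Definition 2** *(Worst-case rate).* For a class $X$ of schedules, let
$$\rho_X(\gamma)=\inf\ \liminf_{t\to\infty}\Big(-\frac1t\log f(x(t))\Big),\qquad \mathcal T_X=\frac1{\sup_{\gamma>0}\rho_X(\gamma)}.$$
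The infimum is over $f\in\mathcal F$, partitions into $n$ blocks, initial points, and schedules in $X$. $\triangle$

Thus $\mathcal T_X$ is the asymptotic time per factor $e$ of accuracy under the best constant stepsize. By (1), replacing $f(x(t))$ with $\|x(t)\|^2$ gives the same rate. Throughout, we use the normalized stepsize
$$\epsilon=\gamma L\sqrt n\,B.$$

## III. Convergence Analysis

We first give convergence guarantees and then show that they cannot be improved.

### A. Guaranteed Rates

**Theorem 1.** *Let $f\in\mathcal F$ and $t\ge1$.*

*(a) Under the synchronous schedule with $\gamma\le1/M$, we have $\|x(t)\|^2\le2e^{-\gamma t/\beta}\|x(0)\|^2$.*

*(b) If only communications are delayed and $\epsilon\le1/4$, then*
$$\|x(t)\|^2\le2(1+\epsilon^2\kappa)e^{-\rho(t-1)}\|x(0)\|^2,\qquad\rho=\frac{\gamma}{2\beta(1+\epsilon^2\kappa)}.$$

*(c) Under Assumption 1 with $\epsilon\le1/4$,*
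$$f(x(t))\le2e^{-\rho(t-1)}f(x(0)),\qquad\rho=\frac{\gamma}{24B\beta\kappa}.$$

*Proof:* See Appendix. ∎

Part (a) is an elementary baseline. Part (c) has the order of the rate in [1], with $M$ in place of $L$, on a stepsize range of the order found in [6]. Part (b) improves on the PL reduction by tracking the distance to the minimizer together with the objective.

### B. Matching Examples

**Theorem 2.** *There are absolute constants $\kappa_0,C_0,C\ge1$ such that the following hold whenever $\kappa\ge\kappa_0$ and $B\ge2$.*

*(a) If $n\ge5$ and $\epsilon\le C_0$, then*
$$\rho_{\rm del}(\gamma)\le\frac{C\gamma}{\beta(1+\epsilon^2\kappa)}.$$

*(b) If $n\ge2$ and $\epsilon\le C_0$, then*
$$\rho_{\rm all}(\gamma)\le\frac{C\gamma}{B\beta\kappa},$$
*as witnessed by a schedule without communication delays.*

*(c) If $n\ge5$ and $\epsilon\ge C_0$, then $\rho_{\rm all}(\gamma)\le\rho_{\rm del}(\gamma)\le0$.*

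*Each example has a periodic schedule and blocks of dimension $O(\log\kappa)$.*

*Proof:* See Appendix. ∎

For $\alpha\ge L$, the bound in (b) is $C\gamma/(B\beta^2L)$, which matches [1, Theorem 2]. Part (c) lets us optimize over all stepsizes.

**Corollary 1.** *For $n\ge5$, $B\ge2$, and $\kappa\ge\kappa_0$,*
$$\mathcal T_{\rm sync}=\Theta(\kappa),\qquad\mathcal T_{\rm del}=\Theta\big(\sqrt nB\,\beta L\sqrt\kappa\big),\qquad\mathcal T_{\rm all}=\Theta\big(\sqrt nB^2\beta L\,\kappa\big).$$
*If $\alpha\ge L$, then $\beta L=\kappa$ and the three exponents of $\kappa$ are $1$, $3/2$, and $2$.*

*Proof:* We may take $\kappa_0\ge16$. Gradient descent fails to converge on $\frac M4\|x\|^2$ if $\gamma\ge4/M$. Otherwise its rate on $\frac\lambda2\|x\|^2$ is $O(\gamma/\beta)=O(1/\kappa)$. With Theorem 1(a), this gives the first claim. The other two follow from Theorems 1 and 2, since $\epsilon/(1+\epsilon^2\kappa)$ is largest at $\epsilon=\kappa^{-1/2}\le1/4$. ∎

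The intuition behind the examples is as follows. Along a spiral, the gradient has size $G\|x\|$ and is nearly tangential, with a radial part of order $\|x\|/\beta$. If asynchrony turns the update through an angle $\theta$, it can cancel the radial part when $G\approx1/(\beta\theta)$. The objective has size $M\|x\|^2$ and loses only about $\gamma G^2\|x\|^2$ per update, so the rate per update is about $\gamma/(\beta\kappa\theta^2)$. Delays produce an angle of order $\epsilon$. Irregular update times produce a constant angle, however small the stepsize.

## IV. Case Study

The slowdown also occurs under the round-robin schedule, denoted *cyc*. Here three processors update in turn, one per time step, without delays.

**Theorem 3.** *Let $n=3$, $\alpha\ge L$, and $\kappa\ge\kappa_0$, enlarging the absolute constant $\kappa_0$ if needed. For every $\gamma>0$,*
$$\rho_{\rm cyc}(\gamma)\le O\!\left(\frac{\gamma}{\beta(1+\gamma^2L^2\kappa)}\right),$$
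*and this order is attained when $\gamma L\le1/7$. Hence $\mathcal T_{\rm cyc}=\Theta(\kappa^{3/2})$. If instead the updating processor is drawn uniformly and independently at each step and $\gamma=1/L$, then every $f\in\mathcal F$ satisfies*
$$\mathbb E\|x(t)\|^2\le2\Big(1-\frac1{3\kappa}\Big)^t\|x(0)\|^2.$$

*Proof:* See Appendix. ∎

At the customary stepsize $1/L$, the round-robin rate is at most $O(\kappa^{-2})$. The gap between cyclic and random orders in [13] grows with the number of blocks. The gap here is unbounded with only three blocks.

## V. Conclusions

On smooth RC functions with $\alpha\ge L$, the reduction to PL gives the correct rate under irregular update times, but not under communication delays alone. Our lower bounds concern algorithm (2) with one constant stepsize. We leave open varying stepsizes, dimension bounded independently of $\kappa$, and the class *del* with two to four processors.

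## Appendix

Five lemmas prepare the examples, and the proofs of the theorems follow them. We identify $\mathbb C^d$ with $\mathbb R^{2d}$ through $\langle u,v\rangle=\operatorname{Re}u^*v$ and write $\mathrm i=\sqrt{-1}$.

Let $\mathcal C(\Lambda)$ be the class of functions $F$ with $\Lambda$-Lipschitz gradient such that $\langle\nabla F(x),x\rangle\ge\|\nabla F(x)\|^2/\Lambda$ for all $x$. Such functions are minimized at $0$, and we ignore additive constants.

**Lemma 1.** *Let $(x_a,g_a,f_a)$ be a bounded family of points, vectors and numbers. Put $y_a=x_a-g_a$ and $z_a=x_a+g_a$. Suppose that for all $a,b$,*
$$f_b-f_a+\tfrac12\big(\|g_a\|^2+\|g_b\|^2\big)\le\tfrac14\operatorname{dist}(z_b,[0,y_a])^2,\tag{3}$$
*where $[0,y_a]$ is a line segment. Then some $F\in\mathcal C(1)$ has $\nabla F(x_a)=g_a$ for all $a$.*

*Proof:* Define
$$\phi_a(z)=\max_{y\in[0,y_a]}\Big\{\tfrac12\langle z,y\rangle-\tfrac14\|y\|^2\Big\}-f_a+\tfrac12\|g_a\|^2 .$$
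The maximum equals $\frac14\|z\|^2-\frac14\operatorname{dist}(z,[0,y_a])^2$. The function $\phi=\sup_a\phi_a$ is finite and convex. Set
$$F(x)=\tfrac12\|x\|^2-\min_z\Big\{\phi(z)+\tfrac14\|z-2x\|^2\Big\}.$$
The minimizer $z$ is characterized by $y/2\in\partial\phi(z)$, where $y=2x-z$. Differentiating the Moreau envelope gives $\nabla F(x)=(z-y)/2$, while $x=(z+y)/2$. Monotonicity of $\partial\phi$ therefore makes $\nabla F$ 1-Lipschitz.

Let $P_a$ be the projection onto $[0,y_a]$. The segment contains $0$, so $\langle z-P_az,P_az\rangle\ge0$, or equivalently $\|P_az-z/2\|\le\|z\|/2$. Since $\nabla\phi_a(z)=P_az/2$, the function $\phi_a-\frac18\|\cdot\|^2$ is $\frac14(\|z\|+r)$-Lipschitz on the ball of radius $r$ about $z$. This property passes to the supremum. Letting $r\to0$ shows that $\|y-z/2\|\le\|z\|/2$ whenever $y/2\in\partial\phi(z)$. Hence
$$\langle\nabla F(x),x-\nabla F(x)\rangle=\tfrac12\langle z-y,y\rangle\ge0,$$
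and $F\in\mathcal C(1)$.

Finally, (3) says that $\phi(z_b)\le\frac14\|z_b\|^2-f_b-\frac12\|g_b\|^2$. The affine minorant of $\phi_b$ obtained from $y=y_b$ takes exactly this value at $z_b$. Thus $y_b/2\in\partial\phi(z_b)$, which gives $\nabla F(x_b)=g_b$. ∎

The next lemma verifies (3) along a slowly shrinking path.

**Lemma 2.** *For each $K\ge1$ there is $C_K\ge1$ with the following property. Let $0<\delta\le1$, $N\ge1$, $G>0$, and $R_t=e^{-3\delta t/N}$. Suppose that $(x_t,g_t)_{t\ge0}$ satisfies:*

- *(P1) $R_t/2\le\|x_t\|\le2R_t$ and $\|g_t\|\le KGR_t$;*
- *(P2) $\|x_{t+1}-x_t\|\le K\delta R_t$ and $\|g_{t+1}-g_t\|\le KG\delta R_t$;*
- *(P3) $\langle g_t,x_{t+1}-x_t\rangle\le-G\delta R_t^2/K$;*
- *(P4) $\langle g_t,x_t\rangle\ge GR_t^2/(KN)$;*
- *(P5) $\operatorname{dist}(x_b,\mathbb Rx_a)^2\ge R_b^2\min\{u,u^2\}/(KN)$ whenever $u=\delta|a-b|\le N$.*

*Then some $F\in\mathcal C(C_KGN)$ has $\nabla F(x_t)=g_t$ for all $t$.*

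*Proof:* After dividing the $g_t$ by $C_KGN$, we may assume that $GN=\sigma:=1/C_K$ is small, and it suffices to verify (3). In this proof, $O(\cdot)$ depends only on $K$. Define
$$f_t=-\sum_{\tau\ge t}\langle g_\tau,x_{\tau+1}-x_\tau\rangle.$$
The geometric sum $\sum_{\tau\ge t}\delta R_\tau^2$ lies between $NR_t^2/6$ and $2NR_t^2$. Hence $0\le f_t\le O(\sigma)R_t^2$. Fix $a,b$ and let $u=\delta|a-b|$.

*Case $u>N$ and $b<a$.* Here $R_a\le e^{-3}R_b$, so the distance in (3) is at least $\|z_b\|-\|y_a\|\ge R_b/3$. The left side is at most $O(\sigma)R_b^2$, so (3) holds for small $\sigma$.

*Case $u>N$ and $b>a$.* By (P3), $f_a-f_b\ge\sigma R_a^2/(7K)$. Since $\|g_a\|^2+\|g_b\|^2=O(\sigma^2)R_a^2$, the left side of (3) is negative for small $\sigma$.

*Case $u\le N$.* Write $R=R_b$, $v=\min\{u,1\}$, $\Delta x=x_b-x_a$, and $\Delta g=g_b-g_a$. Between $a$ and $b$, the radii $R_\tau$ are within a factor $e^3$ of $R$. By (P1) and (P2), $\|\Delta x\|=O(Rv)$, and any two of the $g_\tau$ in this range differ by $O(GRv)$. Summing over the intervening steps gives
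$$E:=f_b-f_a-\tfrac12\langle g_a+g_b,\Delta x\rangle=\pm\sum_\tau\Big\langle g_\tau-\frac{g_a+g_b}2,\,x_{\tau+1}-x_\tau\Big\rangle=O(GR^2uv).$$
Let $w=z_b-y_a=\Delta x+\Delta g+2g_a$. The left side of (3) equals
$$E+\tfrac14\big(\|w\|^2-\|\Delta x\|^2+\|\Delta g\|^2\big).$$

Put $\nu=y_a/\|y_a\|$. By (P1) and (P4), $\langle g_a,\nu\rangle\ge0$ when $\sigma\le K^{-3}$. Therefore
$$\operatorname{dist}(z_b,[0,y_a])^2\ge\min_{r\ge0}\|w+r\nu\|^2\ge\|w\|^2-\langle\Delta x+\Delta g,\nu\rangle^2.$$
Since $\nu=x_a/\|x_a\|+O(G)$,
$$\langle\Delta x+\Delta g,\nu\rangle^2=\|\Delta x\|^2-\operatorname{dist}(x_b,\mathbb Rx_a)^2+O(GR^2v^2).$$
Now use (P5) and $v^2\le uv=\min\{u,u^2\}$. The right side of (3) exceeds the left by at least $\frac{R^2uv}{N}\big(\frac1{4K}-O(\sigma)\big)$, which is nonnegative for small $\sigma$. ∎

Condition (P5) will come from the following frequencies and amplitudes. For $N=2^J$ with $J\ge1$, set $\omega_0=1$ and $\omega_j=1+2^j/N$ for $1\le j\le J$. For $0\le j\le J$, set
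$$r_j=2^{-(j+1)/2},\qquad\zeta_j=-3/N+\mathrm i\omega_j.$$
Note that $1\le\omega_j\le2$ and $3/4\le\sum_jr_j^2\le1$.

**Lemma 3.** *Let $0\le u\le N$, and let $p,p'\in\mathbb C^{J+1}$ have nonzero entries with $|p_j|\ge r_jR/2$. Suppose each $p_j/p_j'$ has an argument $\pm\psi_j$ with $|\psi_j-\omega_ju|\le\frac1{10}\min\{u,1\}$. Then*
$$\operatorname{dist}(p,\mathbb Rp')^2\ge\frac{R^2\min\{u,u^2\}}{200N}.$$

*Proof:* The distance is at least $|p_j||\sin\psi_j|$ for every $j$. If $u\le1$, take $j=0$ and use $\sin\psi_0\ge u/2$.

If $u>1$, choose $j\ge1$ with $1\le2^ju/N\le2$. Then $\psi_j-\psi_0\in[0.8,2.2]$, so
$$|\sin\psi_j|+|\sin\psi_0|\ge\sin(\psi_j-\psi_0)\ge0.7.$$
The claim follows from $r_0^2\ge r_j^2\ge u/(4N)$. ∎

To exploit delays, we need a coupling that vanishes when all blocks agree but has large row sums over the delayed links.

**Lemma 4.** *For $n\ge5$ there are $n'\le n$ and a set of "slow" pairs $(i,l)\in[n']^2$, with $i\ne l$, such that the following holds. For every $h\in\mathbb C$, some Hermitian $H\succeq0$ satisfies*
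$$H\mathbf 1=0,\qquad\|H\|\le\frac{300|h|}{\sqrt n},\qquad\sum_{l:\,(i,l)\text{ slow}}H_{il}=h\quad\text{for all }i\in[n'].$$

*Proof:* Choose $D=4^k$ with $5D\le n<20D$, and put $n'=5D$. The matrix $A=(\mathbf 1\mathbf 1^T-2I_4)^{\otimes k}$ is symmetric with entries $\pm1$. It has constant diagonal and row sums $2^k$, and $A^2=DI$. Thus $W=\frac12(I+A/\sqrt D)$ is an orthogonal projection. The sum $w=\sum_{b':A_{bb'}=1}W_{bb'}$ is independent of $b$ and is at least $\sqrt D/4$.

Let $\xi=e^{2\pi\mathrm i/5}$. The convex hull of $\xi,\dots,\xi^4$ contains the disc of radius $0.3$ about $0$. Hence $5h/w=\sum_{r=1}^4d_r\xi^r$ for some coefficients with
$$0\le d_r\le\frac{5|h|}{0.3w}\le\frac{300|h|}{\sqrt n}.$$
The matrix $U_{aa'}=\frac15\sum_rd_r\xi^{r(a'-a)}$, indexed by $\mathbb Z_5$, is Hermitian with eigenvalues $0,d_1,\dots,d_4$. It satisfies $U\mathbf 1=0$ and $U_{a,a+1}=h/w$. Take $H=U\otimes W$, and call $((a,b),(a+1,b'))$ slow when $A_{bb'}=1$. ∎

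The last lemma assembles the objective. A cutoff keeps the coupling compatible with RC even when $\alpha$ is much smaller than $L$.

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Let $\Phi\in\mathcal C(M/4)$, let $\Pi$ be an orthogonal projection, and let $\mathbf H=\Pi\mathbf H\Pi$ be symmetric with $0\preceq\mathbf H\preceq\ell I$. Suppose that $\ell\le c_0L$, $0<\eta\le1$, and $\ell\eta\le K'\lambda$. If $\kappa$ exceeds a constant depending only on $K'$, then some $f\in\mathcal F$ satisfies*
$$\nabla f(x)=\nabla\Phi(x)+\mathbf Hx+\lambda x\quad\text{whenever }\|\Pi x\|\le\eta\|x\|.$$

*Proof:* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Set $Q(0)=0$ and
$$Q(x)=\tfrac12\langle x,\mathbf Hx\rangle\,\chi\!\left(\frac{\|\Pi x\|^2}{\eta^2\|x\|^2}\right).$$
At unit vectors in the support of the cutoff, the quadratic factor has value $O(\ell\eta^2)$, gradient $O(\ell\eta)$, and Hessian $O(\ell)$. The cutoff factor has gradient $O(1/\eta)$ and Hessian $O(1/\eta^2)$. Since $Q$ is homogeneous of degree two, $\nabla Q$ is $O(\ell)$-Lipschitz, $\|\nabla Q(x)\|=O(\ell\eta)\|x\|$, and $\langle\nabla Q(x),x\rangle=2Q(x)\ge0$.

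Let $f=\Phi+Q+\frac\lambda2\|\cdot\|^2$. For small $c_0$ and $\kappa\ge8$, its gradient has Lipschitz constant at most $L/4+L/2+\lambda\le L$. Moreover,
$$\langle\nabla f,x\rangle\ge\tfrac4\alpha\|\nabla\Phi\|^2+\lambda\|x\|^2,\qquad\|\nabla f\|^2\le2\|\nabla\Phi\|^2+O\big((1+K')^2\lambda^2\big)\|x\|^2.$$
Since $\lambda/\alpha\le2/\kappa$ and $\lambda/2=1/\beta$, these inequalities imply RC for large $\kappa$. ∎

### Proof of Theorem 1

*(a)* If $M=\alpha$, RC directly gives $\|x(t+1)\|^2\le(1-2\gamma/\beta)\|x(t)\|^2$.

If $M=L$, let $V(x)=\|x\|^2+2\gamma f(x)\le2\|x\|^2$. One step changes $\|x\|^2$ by at most $-2\gamma\|x\|^2/\beta+\gamma^2\|\nabla f\|^2$, and it decreases $f$ by at least $\gamma\|\nabla f\|^2/2$. Thus $V$ contracts by the factor $1-\gamma/\beta$.

*Estimates for (b) and (c).* Set $s(t)=0$ for $t<0$ and write $f_t=f(x(t))$. Fix $T\ge1$ and $\rho\ge0$ with $e^{\rho B}\le2$. Both stated values of $\rho$ qualify, because $\beta L\ge\kappa\ge1$. Define
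$$S=\sum_{t=0}^{T-1}e^{\rho t}\|s(t)\|^2,\qquad X=\sum_{t=0}^{T-1}e^{\rho t}\|x(t)\|^2,\qquad Y=\sum_{t=0}^{T-1}e^{\rho t}f_t.$$
For any nonnegative sequence $V_t$, summation by parts gives
$$\sum_{t=0}^{T-1}e^{\rho t}(V_{t+1}-V_t)\ge e^{\rho(T-1)}V_T-V_0-\rho\sum_{t=0}^{T-1}e^{\rho t}V_t.\tag{4}$$

Let $d_i(t)=\nabla_if(x^i(t))-\nabla_if(x(t))$ for $t\in T^i$, and let $d_i(t)=0$ otherwise. Blockwise Cauchy–Schwarz gives $\|x^i(t)-x(t)\|^2\le\gamma^2B\sum_{\tau=t-B}^{t-1}\|s(\tau)\|^2$. Therefore
$$\sum_{t=0}^{T-1}e^{\rho t}\|d(t)\|^2\le2\epsilon^2S.\tag{5}$$
The descent lemma gives
$$f_{t+1}-f_t\le-\gamma(1-\gamma L/2)\|s(t)\|^2+\gamma\|d(t)\|\|s(t)\|.$$
Sum with weights $e^{\rho t}$, and use (4), (5), $\gamma L\le\epsilon$, and $1-\epsilon/2-\sqrt2\epsilon\ge1/2$. This yields
$$e^{\rho(T-1)}f_T+\tfrac\gamma2S\le f_0+\rho Y.\tag{6}$$
In particular, taking $\rho=0$ shows that $f_t\le f_0$ for all $t$.

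*(b)* Here $s(t)=-\nabla f(x(t))-d(t)$. RC and Young's inequality give
$$\|x(t+1)\|^2-\|x(t)\|^2\le-\tfrac\gamma\beta\|x(t)\|^2+\gamma\beta\|d(t)\|^2+\gamma^2\|s(t)\|^2.$$
By (1) and (6), $\gamma S\le M(\|x(0)\|^2+\rho X)$. Together with (4) and (5), this gives
$$\begin{aligned}e^{\rho(T-1)}\|x(T)\|^2+\tfrac\gamma\beta X&\le\|x(0)\|^2+\rho X+(2\beta\epsilon^2+\gamma)\gamma S\\&\le2(1+\epsilon^2\kappa)\big(\|x(0)\|^2+\rho X\big).\end{aligned}$$
The stated $\rho$ cancels the terms in $X$.

*(c)* For $t\ge B-1$, choose $t_i\in T^i\cap[t-B+1,t]$ and put $W_t=\sum_{\tau=t-2B+1}^t\|s(\tau)\|^2$. Then $\|x^i(t_i)-x(t)\|^2\le2B\gamma^2W_t$, and so
$$\|\nabla f(x(t))\|^2\le2\sum_i\|s_i(t_i)\|^2+4nB\gamma^2L^2W_t\le3W_t.$$
By (1), $f_t\le\frac32\beta\kappa W_t$. Using $f_t\le f_0$ at earlier times, we get $Y\le2Bf_0+12B\beta\kappa S$. Substituting into (6), the stated $\rho$ cancels the terms in $S$ and leaves $e^{\rho(T-1)}f_T\le(1+2\rho B)f_0\le2f_0$. ∎

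### Proof of Theorem 2

Processors not used in a construction hold one scalar, which starts and stays at $0$.

*The schedule for (a) and (c).* Use the $n'$ processors of Lemma 4, each with a block in $\mathbb C^{J+1}$ and each starting at the same vector $p(0)$. All processors update at every time. Put $\bar t=B\lfloor t/B\rfloor$. Let $\tau^i_l(t)=\bar t$ for slow pairs and $\tau^i_l(t)=t$ otherwise.

Given complex numbers $a_j$ and $q$, set $h_j=a_j+(q-1)/\gamma$. Let $\mathbf H$ act on the $j$th coordinates of the blocks by the matrix that Lemma 4 assigns to $h_j$. Let $\Pi$ project onto the orthogonal complement of $\{x_1=\dots=x_{n'}\}$. Define $p(t)$ by
$$p_j(t+1)=p_j(t)-\gamma\big[a_jp_j(t)+h_j(p_j(\bar t)-p_j(t))\big].\tag{7}$$
Within each window of $B$ steps, consecutive increments differ by the factor $q$. Hence
$$p_j(t+1)-p_j(t)=-\gamma a_jq^{\,t-\bar t}p_j(\bar t).\tag{8}$$

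Suppose that some $F\in\mathcal C(M/4)$ satisfies
$$\nabla F(p(t))=\big((a_j-\lambda)p_j(t)\big)_j\quad\text{for all }t,\tag{9}$$
and that Lemma 5 applies with $\Phi(x)=\sum_{i\le n'}F(x_i)$. Suppose also that
$$\eta=1\quad\text{or}\quad\|p(t)-p(\bar t)\|\le\tfrac\eta2\|p(\bar t)\|\ \text{ for all }t.\tag{10}$$
Then every vector whose $n'$ blocks are each $p(t)$ or $p(\bar t)$ satisfies $\|\Pi x\|\le\eta\|x\|$. By the row sums in Lemma 4, update (2) reduces to (7). By induction, all $n'$ blocks equal $p(t)$ at time $t$.

*(c)* Use one complex coordinate per block, with $F=0$, $a_0=\lambda$, $q=e^{2\pi\mathrm i/B}$, and $p(0)=1$. By (8), $p(kB)=1$ for all $k$, and (10) holds with $\eta=\min\{1,2\gamma\lambda B\}$.

Since $|h_0|\le\lambda+2\pi/(\gamma B)$, we may take $\ell=300\lambda+600\pi L/\epsilon$. Then $\ell\eta=O(\lambda)$. Also $\ell\le c_0L$ when $\epsilon\ge C_0:=\max\{1,1200\pi/c_0\}$ and $\kappa$ is large. Lemma 5 thus gives an $f\in\mathcal F$ on which (2) has a nonzero periodic orbit.

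*Parameters for the remaining examples.* Given $G\ge\lambda$, put $\delta=\gamma G$, and let $N$ be the power of two with $M/8<C_KGN\le M/4$. In each use $M/G$ is large, so $2\le N\le\kappa$ and the blocks have dimension $O(\log\kappa)$. When (P1)–(P5) hold, Lemma 2 supplies a function in $\mathcal C(M/4)$. Moreover,
$$1/N=O(G/M),\qquad\delta/N=O(\gamma G^2/M).\tag{11}$$
The verifications of (P1)–(P5) below use only the stated smallness conditions. They give an absolute $K$ that does not depend on the later choices. We choose $c_1$ small, then $C_1$ large, and finally $\kappa_0$ large.

*(a)* Let $\theta=c_1\min\{\epsilon,1\}$, so that $c_1\epsilon/C_0\le\theta\le c_1\epsilon$. If $\theta^2\kappa\le C_1$, then $\epsilon^2\kappa=O(1)$. The quadratic $\frac\lambda2\|x\|^2$ has rate $O(\gamma/\beta)$, since $\gamma\lambda\le2C_0/\kappa\le1/2$, and this proves the claim.

Otherwise take $G=4\lambda/\theta$. Both $1/N$ and $B\delta$ are $O(1/(\kappa\theta))$, so for large $C_1$,
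$$1/N+B\delta\le c_1\theta.$$
Set
$$q=e^{-2\mathrm i\theta/(B-1)},\qquad\Sigma=\sum_{l=0}^{B-1}q^l,\qquad a_j=\frac{1-e^{B\delta\zeta_j}}{\gamma\Sigma},\qquad p_j(0)=r_j.$$
Pairing opposite terms shows that $\Sigma=|\Sigma|e^{-\mathrm i\theta}$ with $B\cos\theta\le|\Sigma|\le B$. Therefore
$$a_j=G\frac{B}{|\Sigma|}e^{\mathrm i\theta}\big(-\mathrm i\omega_j+O(c_1\theta)\big).$$
For small $c_1$, we obtain $\operatorname{Re}a_j\ge G\theta/2=2\lambda$ and $|a_j|\le3G$. Hence
$$\operatorname{Re}(a_j-\lambda)\ge G/N,\qquad a_j-\lambda=G\big(-\mathrm i\omega_j+O(\theta)\big).\tag{12}$$
By (8), $p_j(\bar t)=r_je^{\delta\zeta_j\bar t}$ exactly. At all times,
$$p_j(t)=r_je^{\delta\zeta_jt}\big(1+O(B\delta)\big),\qquad p_j(t+1)-p_j(t)=\delta\big(\mathrm i\omega_j+O(\theta)\big)p_j(t).\tag{13}$$

Take $x_t=p(t)$, and let $g_t$ be the right side of (9). Conditions (P1)–(P4) follow coordinatewise from (12) and (13). For (P5), consider the phase advance of $p_j$ over $u/\delta$ steps. It is $\omega_ju+O(\theta u)$ by the second formula in (13), and $\omega_ju+O(B\delta)$ modulo $2\pi$ by the first. Using the former for $u\le1$ and the latter for $u>1$, Lemma 3 gives (P5). Lemma 2 now provides an $F$ satisfying (9).

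It remains to check the hypotheses of Lemma 5. By (8), condition (10) holds with $\eta=6B\delta\le1$. Since $|h_j|\le3G+4\theta/(\gamma B)$, we may take
$$\ell=900G+\frac{1200\,\theta}{\gamma B\sqrt n}=900G+\frac{1200\,\theta L}{\epsilon}.$$
As $G\le M/N\le c_1L$, we have $\ell\le2100c_1L\le c_0L$. Also $\ell\eta=O(G\theta)=O(\lambda)$.

The resulting run has $\|x(t)\|$ comparable to $\sqrt{n'}R_t$. By (11), its rate is
$$\frac{6\delta}N=O\Big(\frac{\gamma}{\beta\kappa\theta^2}\Big)=O\Big(\frac{\gamma}{\beta(1+\epsilon^2\kappa)}\Big).$$

*(b)* Take $G=10\lambda$. Then $\delta$ and $1/N$ are $O(1/\kappa)$, and hence as small as needed. Choose an even integer $P$ with $5\cdot10^{-4}\le P\delta\le10^{-3}$, and put
$$\varphi_1(k)=-\varphi_2(k)=\sin\frac{\pi k}P,\qquad\varphi_0=\frac{2}{3P\sin(\pi/P)}+\frac4N\in[0.21,\,0.5].$$

Number the *steps* so that steps $2l$ and $2l+1$ occur at times $lB$ and $lB+1$. There are no updates at other times and no communication delays. At even steps, every processor updates. At an odd step $k$, only the processor $i\in\{1,2\}$ with $\varphi_i(k)>0$ updates. This schedule satisfies Assumption 1.

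We prescribe a path $x_k=(x_{k,1},x_{k,2})$ with both blocks starting at $(r_j)_j$. An update of block $i$ at step $k$ multiplies its coordinate $j$ by
$$1-\gamma a_{ij}(k):=\exp\big(\delta(\varphi_i(k)-\varphi_0+\mathrm i\omega_j)\big).$$
Thus $a_{ij}(k)=G(\varphi_0-\varphi_i(k)-\mathrm i\omega_j+O(\delta))$. Let $g_k$ have coordinates $(a_{ij}(k)-\lambda)x_{k,ij}$ in both blocks, whether or not they update.

Over a period of $2P$ steps, each block updates $3P/2$ times. Its values $\varphi_i(k)$ sum to $0$ over the even steps and to $1/\sin(\pi/P)$ over its odd steps. The logarithm of each modulus therefore changes by
$$\delta\Big(\frac1{\sin(\pi/P)}-\frac{3P}2\varphi_0\Big)=-\frac{6P\delta}N,$$
exactly as $\log R_k$ does. It follows that $|x_{k,ij}|=r_jR_ke^{v_i(k)}$ with $|v_i(k)|\le4P\delta\le0.004$. We now check the conditions of Lemma 2.

- (P1) follows from these moduli and $|a_{ij}(k)|=O(G)$.
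- (P2) follows in the same way, using $|a_{ij}(k+1)-a_{ij}(k)|=O(G/P)=O(G\delta)$.
- For (P3), each updated coordinate contributes at most $-\gamma|a_{ij}|(|a_{ij}|-\lambda)|x_{k,ij}|^2$. Here $|a_{ij}|\ge0.9G$, and at least one block updates.
- For (P4), the squared norms of the two blocks differ by at most $0.008\|x_k\|^2$. Hence $\langle g_k,x_k\rangle\ge G(\varphi_0-0.1-0.008-O(\delta))\|x_k\|^2\ge G\|x_k\|^2/20$.
- For (P5), during any $d$ consecutive steps some block updates $d'\in[d/2,d]$ times. Its phases advance by exactly $\omega_j\delta d'$, so Lemma 3 applies to that block.

Lemma 2 gives $\Phi\in\mathcal C(M/4)$ with $\nabla\Phi(x_k)=g_k$. Lemma 5, with $\mathbf H=0$ and $\eta=1$, gives an $f\in\mathcal F$ on which (2) follows the prescribed path. There are two steps every $B$ time units, so the rate is $12\delta/(NB)=O(\gamma/(B\beta\kappa))$ by (11). ∎

### Proof of Theorem 3

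*Random order.* Use $V$ from the proof of Theorem 1(a). Averaging over the three blocks gives
$$\mathbb E[V(x(t+1))\mid x(t)]\le V(x(t))-\frac{2\gamma}{3\beta}\|x(t)\|^2\le\Big(1-\frac1{3\kappa}\Big)V(x(t)).$$

*Cyclic guarantee.* A full sweep has the form $x^+=x+\gamma s$, where $s=-\nabla f(x)-d$ and $\|d\|\le\sqrt3\gamma L\|s\|$. Thus (5) holds for the sequence of sweeps with $\epsilon=\sqrt3\gamma L$, which is at most $1/4$ when $\gamma L\le1/7$. The proof of Theorem 1(b) then gives the rate $\gamma/(2\beta(1+3\gamma^2L^2\kappa))$ per sweep. Within a sweep $f$ does not increase, so the rate per time step is at least one third of this.

*Cyclic example.* If $\gamma L\ge4$, the method does not converge on $\frac L4\|x\|^2$. Otherwise let $\ell=c_1L$ and $\theta=\gamma\ell$. If $\theta^2\kappa\le C_1$, the quadratic $\frac\lambda2\|x\|^2$ suffices.

In the remaining case, take $G=8\lambda/\theta$ and choose $\delta,N$ as for (11). For large $C_1$, we have $\delta+1/N\le c_1\theta$. Index the processors by $\mathbb Z_3$ and let $\xi=e^{2\pi\mathrm i/3}$. Couple each coordinate through $H_{il}=\frac\ell3\xi^{i-l}$. This matrix is positive semidefinite, has norm $\ell$, and annihilates $\mathbf 1$. Put
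$$p_j(t)=r_je^{\delta\zeta_jt},\qquad a_j=\frac{1-e^{3\delta\zeta_j}}\gamma-\frac\ell3\sum_{l=0}^2\xi^{-l}e^{l\delta\zeta_j}.$$
Since $\sum_l\xi^{-l}=0$ and $\sum_ll\xi^{-l}=(-3+\mathrm i\sqrt3)/2$,
$$a_j=-\mathrm iG\omega_j\Big(3-\frac\theta2+\frac{\mathrm i\theta}{2\sqrt3}\Big)+O(c_1\theta G).$$
Hence $\operatorname{Re}a_j\ge G\theta/4=2\lambda$ and $a_j-\lambda=G(-3\mathrm i\omega_j+O(\theta))$. Conditions (P1)–(P4) follow as in Theorem 2(a). Lemma 3 gives (P5), now with exact phases. Lemma 2 thus supplies an $F\in\mathcal C(M/4)$ satisfying (9).

Apply Lemma 5 with $\Phi=\sum_iF(x_i)$, with $\Pi$ as before, and with $\eta=12\delta$. Its hypotheses hold because $\ell\le c_0L$ and $\ell\eta=12\theta G=96\lambda$.

Suppose that at time $t$, processors $t,t+1,t+2$ (mod 3) hold $p(t),p(t+1),p(t+2)$. These vectors are within $6\delta\|p(t)\|$ of $p(t)$, so the state satisfies $\|\Pi x\|\le\eta\|x\|$. By the definition of $a_j$, processor $t$ replaces $p(t)$ with $p(t+3)$. Starting from $(p(0),p(1),p(2))$, the method therefore follows this path forever. By (11), its rate is $6\delta/N=O(\gamma/(\beta\kappa\theta^2))$, as required.

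Finally, the bound is largest at $\gamma L=\kappa^{-1/2}\le1/7$, which gives $\mathcal T_{\rm cyc}=\Theta(\kappa^{3/2})$. ∎
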